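# An Inverse-Square Law for Mafia Games with Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mafia game with $R$ players, a mafia of order $\sqrt R$ balances citizens who know nothing, while one infallible detective forces the mafia to be of order $R$. We determine what happens when the citizens have fallible evidence. Every player has a dossier, the dossiers are independent given the roles, and roles are revealed at death. Let $U$ be the probability that a citizen looks more innocent than a given mafioso.

When only a trusted coordinator reads the dossiers, we give optimal strategies and the exact value for every $R$. Each mafioso costs the citizens a random number of lives with mean $U^{-2}$, and the balanced mafia size has order $R/E(U+R^{-1/2})^{-2}$. When the dossiers are public, we find the limiting value at scale $\sqrt R$ for every fixed evidence law. The balanced size then stays at $\sqrt R$ unless half of the citizens can be cleared with certainty. We also find the balanced size for $d$ detectives who each read one dossier per night and report privately to the coordinator. For a binary test with a fixed error rate $q\in(0,1/2)$, whose errors persist on rereading, it is $\sqrt R+d$. Thus the linear law of Braverman, Etesami and Mossel does not survive such errors, however small their rate.

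## 1. Introduction

The mafia game sets a small group whose members know each other against a large group whose members do not. By day the players eliminate a suspect, and by night the mafia eliminates a citizen. The basic question is how large the mafia must be to have a fair chance.

Braverman, Etesami and Mossel [1] answered it in two extreme cases. With no information the balanced size is of order $\sqrt R$, and with an infallible detective it is of order $R$. They predicted that the linear law holds in general, once the citizens acquire information at a speed comparable with the speed of play. Yao [2] questioned how much the detective theorem establishes, and asked what qualitative change detectives really bring. One of Yao's examples shows that the stated bound for $d$ detectives is compatible with a balanced size of $d+\sqrt R$.

This paper answers these questions for arbitrary independent evidence about individual players. Let $U$ be the probability that a citizen looks more innocent than a given mafioso. The main results are the following.

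1. If the evidence is confidential and read by a trusted coordinator, the game has an exact solution in terms of a sum of independent costs with conditional means $U^{-2}$. For a fixed evidence law, the balanced size is linear if and only if $EU^{-2}<\infty$. Every exponent between $1/2$ and $1$ occurs.
2. If a periodic schedule has a fraction $\alpha$ of days, the balanced size in the confidential game is $R/E(U+R^{-\alpha})^{-1/\alpha}$.
3. If a fixed kind of evidence is public and does not clear half of the citizens with certainty, it only multiplies the effective mafia size by an explicit constant.
4. If fixed evidence is gathered by $d\ge1$ detectives who report privately to the coordinator, the balanced size is $R/E(U+R^{-1/2}+d/R)^{-2}$. For $d>\sqrt R$ we assume that the citizens' dossiers are not all the same. For a binary test with persistent errors this size is of order $\sqrt R+d$, the function in Yao's example.

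Section 2 reviews earlier work and defines the games. Section 3 solves the confidential game, and Section 4 extends its bounds to other schedules. Sections 5 and 6 treat public evidence and detectives. Section 7 discusses open problems, and Section 8 concludes.

## 2. Existing Works and Their Limits

Throughout there are $n$ citizens and $m$ mafiosi, with $R=n+m$ and $n\ge m\ge1$. We write $W$ for the probability that the mafia wins. A function $M(R)$ is a *balanced size* if $W\to0$ when $m/M\to0$, and $W\to1$ when $m/M\to\infty$.

Without information, random elimination is optimal and $\sqrt R$ is a balanced size [1]. Yao [2] bounded the value through the recursion

$$W(n,m)=\frac nR\,W(n-2,m)+\frac mR\,W(n-1,m-1),\tag{1}$$

and Migdał [3] solved it as an alternating sum that depends on the parity of $R$. Huang and Xiao [4] obtain the limit $2\Phi(x)-1$ for even $R$ and $m\sim x\sqrt R$, where $\Phi$ is the normal distribution function. The exponent $\alpha$ for other schedules was conjectured in [1] and studied in [2] through a simplified recursion. Huang and Xiao also cite a working paper, which we have not seen, for this exponent and for parity-dependent limits under another stopping rule. We claim no priority for asymptotic results in the case of no evidence.

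The detectives of [1] and the prophet of Wang [5] never err. Imperfect suspicion has been studied by simulation [4, 6], under prescribed rules of behavior. These works do not give optimal play or the balanced size when the evidence is fallible, which is our subject.

**Rules.** Roles are assigned uniformly at random, and the mafiosi know each other. Days and nights alternate, starting with a day. By day the citizens' side chooses a living player to eliminate, and by night the mafia chooses a living citizen. Every victim's role is announced, and the side that is wiped out loses.

As in (1), the day's decision is binding. A mafia that outnumbers the citizens at the start of a day wins in any case, so this convention matters only for tied votes.

**Evidence.** Given the roles, the players have independent *dossiers*, with law $P$ for a citizen and $Q$ for a mafioso. Let $L=dQ/dP\in[0,\infty]$. The *score* of a dossier $x$ is

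$$P\{L<L(x)\}+\xi\,P\{L=L(x)\},$$

where $\xi$ is an independent uniform variable that breaks ties. A citizen's score is uniform on $(0,1)$. A mafioso's score has a nondecreasing density $f$ on $(0,1)$, equal to the likelihood ratio, and possibly an atom at $1$.

From now on $U$ denotes the score of a mafioso and $\beta(u)=\Pr(U\le u)$. No evidence means $\beta(u)=u$, and infallible evidence means $U=1$. Evidence is *fixed* if $P$ and $Q$ do not depend on $R$.

We study three games.

- In the **confidential game** a trusted coordinator sees all dossiers and names each day's victim. The mafia sees no citizen's dossier.
- In the **public game** everybody sees all dossiers.
- In the **detective game** $d$ of the citizens, chosen at random, are detectives. Each night each living detective privately reads the dossier of one player, living or dead. Otherwise the citizens' dossiers stay hidden. A trusted coordinator names the day's victim and receives private messages, which may be lies. A detective's status is announced at death.

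In all three games the mafiosi may see their own dossiers, and the players may talk. In our mafia strategies the mafiosi talk exactly as ordinary citizens would, so talk reveals nothing beyond what the detectives know. The coordinator is a stronger assumption than the moderator of [1], who carries messages and runs ballots.

## 3. Exact Value and Bounds of the Winning Probability

A *word* $\omega$ is a sequence of letters C and M that lists the roles of the players in some order. Let $v(\omega)$ be the probability that the citizens win when the first living player of the word is eliminated each day, and a uniformly random living citizen each night.

**Lemma 1.** The following hold for every fixed schedule of days and nights that starts with a day.

(a) For all words $\sigma,\sigma'$ we have $v(\sigma\,\mathrm{MC}\,\sigma')\ge v(\sigma\,\mathrm{CM}\,\sigma')$.

(b) In the confidential game it is optimal for the coordinator to eliminate in decreasing order of score, and for the mafia to kill uniformly at random. The citizens win with probability $Ev(\omega)$, where $\omega$ is the word of this order.

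**Proof.** (a) Let $\nu(D)$ be the number of nights before day $D+1$. After $a$ citizens and $i$ mafiosi have been eliminated by day, the number of citizens on the next day is the positive part of

$$k(a,i)=n-a-\nu(a+i).\tag{2}$$

This is nonincreasing in both arguments.

Read the word from the left. The living citizens form a uniformly random subset of the unread letters C. So at a letter C, with $j$ such letters unread including this one, $a$ increases by one with probability $k(a,i)^+/j$. The citizens win exactly when $k(a,m-1)\ge1$ on reaching the last M.

Since $a$ moves by at most one, two copies of this chain that read the same letters can be coupled to preserve their order. Reading MC increases $a$ with probability $k(a,i+1)^+/j$, while reading CM increases it with probability $k(a,i)^+/j$, which is at least as large. This proves (a) if $\sigma'$ contains an M. If it does not, the first word wins exactly when $k\ge1$ after $\sigma$, and this condition is necessary for the second word to win.

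(b) Suppose that the coordinator uses the scores as stated. Condition on the roles, the mafiosi's scores and the unordered set of citizens' scores. The citizens are then matched to their places in the order uniformly at random. Even if the mafia is told the place of every victim, the matching stays uniform on the living citizens. Hence every mafia strategy gives $Ev(\omega)$.

Now suppose that the mafia kills uniformly. Put $\ell_i=L_i/(1+L_i)\in[0,1]$, where $L_i$ is the likelihood ratio of player $i$. At every stage the posterior probability that the living mafiosi form the set $S$ is proportional to

$$\prod_{i\in S}\ell_i\prod_{i\notin S}(1-\ell_i),\tag{3}$$

over sets of the known size. Indeed, a night kill is equally likely under all sets that do not contain the victim.

We show, for arbitrary weights $\ell_i$, that eliminating by decreasing weight is optimal. By induction on the number of living players, this rule may be used from tomorrow on. Any choice today then amounts to a fixed order.

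Suppose that $j$ immediately precedes $i$ in this order and $\ell_i\ge\ell_j$, and exchange them. Pair the role assignments that differ by exchanging the roles of $i$ and $j$. By (3), each pair changes the citizens' winning probability by a nonnegative multiple of

$$(\ell_i-\ell_j)\big(v(\sigma\,\mathrm{MC}\,\sigma')-v(\sigma\,\mathrm{CM}\,\sigma')\big)\ge0 .$$

So sorting the order can only help. □

The next lemma uses an instance of Siegmund duality [7]. Embedding an urn in a death process is also a classical device; see [8]. What matters here is that the dual process branches, which makes the contributions of different mafiosi independent.

**Lemma 2.** Fix $r,\eta>0$ and $0\le t_1\le\dots\le t_m$. Let $X$ start at $x_0$ and jump down by $r$ at rate $X^+$. Let it also make a forced jump down by $\eta$ at each of $t_1,\dots,t_{m-1}$. Write $X_{\rm end}$ for its value at time $t_m$, after these forced jumps.

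Let $Y^y$ be the birth process that starts at $y>0$ and jumps up by $r$ at a rate equal to its current value. If $x_0-(m-1)\eta-y\in r\mathbb Z$, then

$$\Pr(X_{\rm end}\ge y)=\Pr\big(Y^\eta_{t_1}+\dots+Y^\eta_{t_{m-1}}+Y^y_{t_m}\le x_0\big),\tag{4}$$

where the terms on the right are independent. Moreover, for $u=e^{-t}$ and $0<s\le1$,

$$EY^y_t=yu^{-r},\qquad Es^{Y^y_t}=\big(1+(s^{-r}-1)u^{-r}\big)^{-y/r}.\tag{5}$$

**Proof.** Rates add, so the sum of independent copies of $Y^y$ and $Y^{y'}$ is a copy of $Y^{y+y'}$. Hence $Es^{Y^y_t}=g(t)^y$ for some function $g$. The backward equation is $g'=g^{r+1}-g$ with $g(0)=s$, and solving it gives (5).

On an interval of length $t$ without forced jumps, and for $x-y\in r\mathbb Z$,

$$\Pr(X_t\ge y\mid X_0=x)=\Pr(Y^y_t\le x).$$

If $x<y$, both sides vanish. Otherwise both are the probability that a sum of independent exponential variables with rates $y,y+r,\dots,x$ exceeds $t$.

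Now work backwards from $t_m$. At each time, the probability of $\{X_{\rm end}\ge y\}$ from state $x$ has the form $\Pr(Y\le x)$, where $Y$ is positive and lies in the same class modulo $r$ as $x$. Initially $Y=y$. Crossing an interval lets $Y$ evolve as the birth process, and crossing a forced jump adds $\eta$ to it. By additivity, at time $0$ it is the sum in (4). □

For $0<u\le1$ let $\tau(u)$ be the random odd integer with

$$Es^{\tau(u)}=\frac{us}{\sqrt{1-(1-u^2)s^2}},\qquad E\tau(u)=\frac1{u^2}.$$

This is $Y^1_t$ with $r=2$ and $u=e^{-t}$. In particular, it is stochastically decreasing in $u$.

**Theorem 1 (inverse-square law).** Let $U_1,\dots,U_m$ be independent copies of $U$, and let $U_0$ be their minimum. Given these, let $\tau_0,\dots,\tau_m$ be independent, with $\tau_i$ distributed as $\tau(U_i)$. Put

$$T=\tau_1+\dots+\tau_m+\mathbf 1_{\{R\text{ odd}\}}\,\tau_0 .$$

For every evidence law, the value of the confidential game is

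$$W=\Pr(T>n).$$

**Proof.** Use the strategies of Lemma 1 and condition on the mafiosi's scores. Lower a level $e^{-t}$ from $1$ to $0$, and play a day and a night whenever it meets the score of a living player.

If $k$ citizens are alive, their scores are independent and uniform below the level. The next of them is therefore met at rate $k$, and $k$ then falls by two. When a mafioso is met, at time $-\log U_i$, it falls by one. This is the process of Lemma 2 with $x_0=n$, $r=2$ and $\eta=1$.

The citizens win exactly when $X_{\rm end}\ge1$. Since $X_{\rm end}\equiv n-m+1\pmod 2$, this is the event in (4), with $y=1$ for even $R$ and $y=2$ for odd $R$. Finally, $Y^2$ is the sum of two independent copies of $Y^1$. □

**Example 1.** With no evidence, integration over $u$ gives

$$Es^{\tau_1}=\frac{1-\sqrt{1-s^2}}{s}.$$

This is the generating function of the time a simple random walk takes to reach $1$. So for even $R$, *the mafia wins with the probability that a simple random walk does not reach $m$ in $n$ steps*. For $n=13$ and $m=3$ this is $4719/8192\approx0.576$, in agreement with the value computed from [3] in [4].

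The proof of Theorem 1 applies to any $k\ge1$ citizens with independent uniform scores and to any given mafia scores $u_1,\dots,u_m$. Let $F_k$ be the resulting probability that the mafia wins, and put $z_i=\min\{1,1/(ku_i^2)\}$. Then

$$F_k\le2\sum_{i=1}^mz_i,\qquad 1-F_k\le e\prod_{i=1}^m(1-0.4z_i).\tag{6}$$

For the first bound, use $\Pr(T>k)\le E\min\{1,T/k\}$, subadditivity and Jensen's inequality. The term $\tau_0$ repeats one of the $z_i$.

For the second, take $s^{-2}=1+2/k$, so that $s^{-k}\le e$. Then $\Pr(T\le k)\le e\,Es^T$ and $Es^{\tau(u)}=(1+2/(ku^2))^{-1/2}$. By concavity, $1-(1+2z)^{-1/2}\ge0.4\min\{1,z\}$ for all $z\ge0$.

Define

$$M^*(R,d)=\frac{R}{E\,(U+R^{-1/2}+d/R)^{-2}},\qquad M^*(R)=M^*(R,0).$$

**Theorem 2.** In the confidential game, for every evidence law and all $n\ge m\ge1$,

$$1-\exp\Big(1-\frac{0.4\,m}{M^*(R)}\Big)\le W\le\frac{16\,m}{M^*(R)} .$$

Thus $M^*(R)$ is a balanced size, even if the evidence law depends on $R$.

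**Proof.** For $R/2\le k\le R$,

$$\frac1{R(u+R^{-1/2})^2}\le\min\Big\{1,\frac1{ku^2}\Big\}\le\frac8{R(u+R^{-1/2})^2}.\tag{7}$$

Insert this in (6) with $k=n$, and average over the independent scores. □

For fixed evidence, monotone convergence gives $M^*(R)/R\to1/EU^{-2}$. Hence $M^*(R)$ is of order $R$ exactly when $EU^{-2}<\infty$.

Suppose instead that $\beta(u)\sim cu^\gamma$ as $u\to0$, with $c>0$ and $1\le\gamma<2$. The identity $E(U+\delta)^{-2}=\int_0^\infty2\beta(u)(u+\delta)^{-3}du$ then gives

$$M^*(R,d)\asymp R^{\gamma-1}(\sqrt R+d)^{2-\gamma}\qquad(0\le d\le R).\tag{8}$$

To describe the limit in this case, let $y_1<y_2<\cdots$ be a Poisson process with mean $zy^\gamma$ on $[0,y]$. Let $Z_0,Z_1,\dots$ be independent standard normal variables, independent of this process. For $p\in\{0,1\}$ put

$$S_z=\sum_{i\ge1}\frac{Z_i^2}{y_i^2}+p\,\frac{Z_0^2}{y_1^2},\qquad w_{\gamma,p}(z)=\Pr(S_z>1).$$

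The variable $S_1$ is positive, finite and has no atoms, and $S_z$ has the law of $z^{2/\gamma}S_1$. So $w_{\gamma,p}$ increases continuously from $0$ to $1$.

**Theorem 3.** Consider the confidential game with fixed evidence, and let $R\to\infty$.

(a) Suppose that $I=EU^{-2}<\infty$ and $m/R\to\theta>0$. Then $W\to0$ if $\theta<1/(1+I)$, and $W\to1$ if $\theta>1/(1+I)$.

(b) Suppose that $\beta(u)\sim cu^\gamma$ with $c>0$ and $1\le\gamma<2$. If $R\equiv p\pmod2$ and $m/R^{\gamma/2}\to x\in[0,\infty]$, then $W\to w_{\gamma,p}(cx)$.

**Proof.** (a) The conditional mean of $\tau_0$ is $\max_iU_i^{-2}$, which is $o(m)$ in probability because $I<\infty$. The law of large numbers now gives $T/m\to I$ in probability. Compare this with $n/m\to(1-\theta)/\theta$.

(b) The cases $x=0$ and $x=\infty$ follow from Theorem 2 and (8). Otherwise the points $\sqrt R\,U_i$ converge to the Poisson process with $z=cx$. Also $u^2\tau(u)$ converges in law to $Z_1^2$ as $u\to0$, since

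$$Ee^{-\lambda u^2\tau(u)}=\big(1+(e^{2\lambda u^2}-1)u^{-2}\big)^{-1/2}\to(1+2\lambda)^{-1/2}.$$

The scores above $A/\sqrt R$ contribute to $\sum_{i\ge1}\tau_i/R$ an amount with mean

$$\frac mR\,E\big[U^{-2};\,U>A/\sqrt R\big]=O(A^{\gamma-2}),$$

uniformly in $R$. Letting $R\to\infty$ and then $A\to\infty$ shows that $T/R$ converges in law to $S_{cx}$. Since $n/R\to1$, the claim follows. □

We write $w_p=w_{1,p}$. This is the limiting value of the game without evidence, and Example 1 gives $w_0(z)=2\Phi(z)-1$.

**Example 2.** Let $\beta(u)=u^\gamma$ with $\gamma\ge1$. The balanced size is $R^{\gamma/2}$ for $\gamma<2$, and $R/\log R$ for $\gamma=2$. For $\gamma>2$ there is a sharp transition at the mafia share $(\gamma-2)/(2\gamma-2)$.

## 4. Generalization to Periodic Schedules

Consider a periodic schedule that starts with a day and in which a fraction $\alpha\in(0,1)$ of the rounds are days. Put

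$$r=\frac1\alpha,\qquad b=r-1,\qquad M^*_\alpha=\frac R{E(U+R^{-\alpha})^{-r}} .$$

**Theorem 4.** There are constants $C,c_1>0$, depending only on the schedule, such that in the confidential game

$$1-Ce^{-c_1m/M^*_\alpha}\le W\le\frac{Cm}{M^*_\alpha}$$

for every evidence law and all $n\ge m\ge1$. Both bounds remain valid if the mafia wins as soon as it is at least as numerous as the citizens.

**Proof.** Let $z=E\min\{1,1/(nU^r)\}$. As in (7), $z$ is within constant factors of $1/M_\alpha^*$.

Use Lemma 1 and the falling level of Theorem 1. The count $a$ then increases at rate $k(a,i)^+$. Put $x(a,i)=n-ra-bi$. By (2) and periodicity, there is a constant $\Delta$ with $|k(a,i)-x(a,i)|\le\Delta$.

*Upper bound.* Let $a'$ increase at rate $(x(a',i)+\Delta)^+$, and also by one at each mafioso. Whenever $a=a'$, the rate of $a'$ is at least that of $a$. So we can couple them with $a\le a'$. The process $X=x(a',i)+\Delta$ is that of Lemma 2 with $\eta=b+r>1$, and $k\ge X-2\Delta$.

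Choose $y\in[2\Delta+2,2\Delta+2+r)$ in the required class modulo $r$. Suppose that $X_{\rm end}\ge y$. While exactly $i$ mafiosi are dead, we then have $X\ge y+\eta(m-1-i)$, and hence $k\ge m-i+1$. So the citizens keep a strict majority and win.

By (4), $W$ is at most the probability that a sum of $m$ birth processes exceeds $n+\Delta$. By (5), their conditional means are at most $CU_i^{-r}$. The argument for the first bound in (6) gives $W\le Cmz$.

*Lower bound.* It suffices to treat the original stopping rule. Let $a''$ increase at rate $(x(a'',i)-\Delta)^+$, coupled so that $a''\le a$. Then $X=x(a'',i)-\Delta$ is the process of Lemma 2 with $\eta=b$, and $X\ge k-2\Delta$.

Put $j=\lceil2\Delta/b\rceil+1$. We may assume $m>j$, by enlarging $C$. If the citizens win, then $X\ge1-2\Delta$ on meeting the last mafioso. Hence $X\ge1-2\Delta+jb>b$ on meeting mafioso number $m-j$.

Attach to each mafioso $i$ an independent cost $Y^b_{-\log U_i}$. Apply Lemma 2 to the first $m-j$ mafiosi, taking for $y$ the least admissible value that is at least $b$. It follows that $1-W$ is at most the probability that the $m-j$ mafiosi with the highest scores cost at most $n$ in total.

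Split the mafiosi in advance into $j+1$ groups, each of size at least $\lfloor m/(j+1)\rfloor$. Some group contains none of the $j$ lowest scores, so on this event some group costs at most $n$. Take $s^{-r}=1+r/n$, so that $s^{-n}\le e$. By (5) and concavity, one cost has generating function

$$E\big(1+r/(nU^r)\big)^{-b/r}\le1-c_2z,\qquad c_2=1-(1+r)^{-b/r}.$$

Therefore

$$1-W\le(j+1)\,e\,\exp\big(-c_2z\lfloor m/(j+1)\rfloor\big).$$

Since $z\le1$, this has the required form. □

## 5. Public Evidence

We return to alternating days and nights. If the mafia sees the dossiers, it can kill the citizens who look most innocent. The lowest scores then lose their importance, and the outcome is governed by

$$\kappa=\inf_{1/2<u<1}\frac{\beta(u)}{\sqrt{2u-1}} .$$

If $\beta(1/2)=0$, convexity gives $\beta(u)\le2u-1$ for $u>1/2$, so $\kappa=0$. Otherwise $\kappa\ge\beta(1/2)>0$. Thus $\kappa$ vanishes exactly when half of the citizens can be cleared with certainty.

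**Theorem 5.** Consider the public game with fixed evidence. Let $R\to\infty$ with $R\equiv p\pmod2$ and $m/\sqrt R\to x$. If $x<\infty$, then

$$W\to w_p(\kappa x).$$

If $x=\infty$ and $\beta(1/2)>0$, then $W\to1$.

**Proof.** All estimates below hold with probability tending to one.

*The citizens' strategy.* Let $x<\infty$ and fix $u\in(1/2,1)$. The citizens first eliminate all living players with score above $u$. This takes at most $(1-u+o(1))R$ days. It leaves at least $(2u-1-o(1))R$ players, of whom at most $\beta(u)m+o(\sqrt R)$ are mafiosi. The parity of the population is unchanged.

From then on they eliminate uniformly at random, which produces the game without evidence whatever the mafia does. By Theorem 3(b),

$$\limsup W\le w_p\big(x\beta(u)/\sqrt{2u-1}\big).$$

Taking the infimum over $u$ gives $\limsup W\le w_p(\kappa x)$.

*The mafia's strategy.* We may assume $\kappa>0$ and $x>0$. Let $G(u)=\int_0^uf$. The function $G(u)/\sqrt{2u-1}$ attains its minimum $\kappa$ at some $u_*\in(1/2,1]$. Put $\lambda=G(u_*)/(2u_*-1)$. The one-sided derivatives at $u_*$ show that $f\le\lambda$ on $(0,u_*)$ and $f\ge\lambda$ on $(u_*,1)$. Consequently

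$$\int_0^1\min\{f,\lambda\}=\lambda u_*,\qquad\kappa=\lambda\sqrt{2u_*-1}.\tag{9}$$

Fix $0<x'<x$ and put $\theta=x'\sqrt n/m$, which is at most $1$ for large $R$. The mafia marks players independently as follows.

- A citizen with score $u$ is marked with probability $\min\{1,f(u)/\lambda\}$.
- A mafioso with score $u<1$ is marked with probability $\theta\min\{1,\lambda/f(u)\}$.
- A mafioso with score $1$ is not marked.

The mafia kills unmarked citizens as long as there are any, and afterwards kills uniformly at random. We help the citizens by telling them who is marked, together with the roles of all unmarked players.

For both roles, the score of a marked player has density proportional to $\min\{f,\lambda\}$. So, given everything the citizens know, the marked mafiosi form a uniformly random subset of the marked players. By (9), there are $(u_*+o(1))n$ marked citizens and $(\lambda u_*x'+o(1))\sqrt n$ marked mafiosi.

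Stop on the first morning with no unmarked citizen. At most $(1-u_*+o(1))n$ days have passed, and at most one marked player has been killed at night. So the number of living marked players satisfies

$$N\ge(2u_*-1-o(1))n .$$

Whatever the citizens do, the marked players whom they eliminate are draws without replacement. The law of large numbers for such draws holds uniformly in the number of draws. Hence the number of living marked mafiosi is $m'=\lambda x'N/\sqrt n+o(\sqrt n)$. By (9),

$$m'/\sqrt N\ge\kappa x'-o(1).$$

Let $m''$ be the number of living unmarked mafiosi. The posterior now has the form (3), with weight $1$ for these players and equal weights for the marked players. By the proof of Lemma 1(b), the citizens can do no better than to eliminate the $m''$ known mafiosi first.

If the citizens survive this, they face the game without evidence, with $m'$ mafiosi among $N-m''$ players. Here $N-m''\equiv N+m''\equiv p\pmod2$. Theorem 3(b) gives $\liminf W\ge w_p(\kappa x')$. Now let $x'$ increase to $x$. □

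In Example 2 the public game has balanced size $\sqrt R$ for every $\gamma$. For $\gamma>2$, the same evidence kept confidential defeats a mafia of linear size.

## 6. Fallible Detectives

In the detective game the evidence must be collected slowly, its collectors can be killed, and the mafia can forge reports. We show that none of this changes the order of the balanced size when $d\le\sqrt R$. Larger numbers of detectives help further, because they can vouch for each other.

**Theorem 6.** Consider the detective game with fixed evidence and $1\le d\le n$, where $d$ may depend on $R$. When $d>\sqrt R$, assume that $P$ is not concentrated at one point. Let $R\to\infty$.

(a) If $m/M^*(R,d)\to0$, then $W\to0$. If $m/M^*(R,d)\to\infty$, then $W\to1$.

(b) Suppose that $\beta(u)\sim cu$ with $c>0$, that $d=o(\sqrt R)$, and that $R\equiv p\pmod 2$. If $m/\sqrt R\to x\in(0,\infty)$, then $W\to w_p(cx)$.

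**Proof.** Write $\delta=R^{-1/2}+d/R$ and $M^*=M^*(R,d)$.

Both halves of the proof use the following construction. Suppose that $k$ citizens have independent uniform scores, and that some of them, chosen independently of the scores, are *trusted*. The *true order* is by decreasing score, except that trusted citizens come last.

Given $h\in[0,1)$, draw an independent binomial variable $H$ with parameters $k$ and $h$. Choose $H$ citizens without looking at their scores, taking trusted ones first, and give them new scores uniform on $(0,h)$. Replace every other player's score $u$ by $h+(1-h)u$. As an unordered set, the citizens' new scores are those of $k$ independent uniform variables. So Theorem 1 and (6) apply to the resulting *virtual order*.

By Lemma 1(a), the true order is at least as good for the citizens as the virtual one if $H$ is at most the number of trusted citizens. It is at most as good if $H$ is at least that number.

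*The mafia's strategy.* The mafiosi behave as ordinary citizens and kill uniformly at random. Give the coordinator all dossiers and the identities of the detectives at the start. By the proof of Lemma 1(b), the best response is the true order with the $d$ detectives trusted.

Suppose that $m/M^*\to\infty$. Since $M^*\ge R\delta^2$, we have $\delta\to0$. Take $h=4\delta$. Then $EH\ge2(\sqrt R+d)$, so $H\ge d$ with probability tending to one. The mafiosi's virtual scores are at most $4(U_i+\delta)$. Hence (6) gives

$$1-W\le o(1)+\exp\big(1-m/(40M^*)\big)\to0 .$$

In case (b), take $h=R^{-3/4}d^{1/2}$. Then $nh/d\to\infty$, so again $H\ge d$ with probability tending to one. Since $h\sqrt R\to0$, the virtual scores have the same Poisson limit as the original ones. The proof of Theorem 3(b) gives $\liminf W\ge w_p(cx)$.

*The citizens' strategy.* In the remaining cases $m=o(R)$. Fix $\varepsilon\in(0,1/20)$. The strategy has three stages. The idea of verifying a detective by eliminating the claimants is taken from [1].

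1. For $\lceil3\varepsilon R\rceil$ days, the coordinator eliminates uniformly at random. Each detective reads the *test dossiers*, those of players $1,\dots,\lfloor\varepsilon R\rfloor$. Each also reads the dossiers of a private random set, containing every player independently with probability $\varepsilon$. The time suffices with probability tending to one. Then every living player sends the coordinator a private message, and the detectives report what they have read.

2. The coordinator eliminates the authors of reports in random order, until one proves to be a detective. This takes at most $m+1$ days. Let $A$ be that detective's private set. If $d>\sqrt R$, the coordinator trusts every living author whose test dossiers agree with the verified report. Otherwise nobody is trusted.

3. A player $i\in A$ with score $u_i$ receives the modified score $V_i=\varepsilon u_i$. Every other player receives a fresh score $V_i$, uniform on $(\varepsilon,1)$. The coordinator follows the true order for these scores.

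Let $q_0$ be the largest mass that $P$ gives to a point. Forged reports are independent of the citizens' dossiers. So when $d>\sqrt R$, some mafioso is trusted with probability at most

$$m\,q_0^{\lfloor\varepsilon R\rfloor-m}=o(1).$$

Up to this error, we may analyze the version in which exactly the living detectives are trusted when $d>\sqrt R$.

The eliminations of the first two stages are independent of the citizens' dossiers and of the private sets. Also, given the mafia's information, the living detectives always form a uniformly random subset of the living citizens. This is because the coordinator treats the players symmetrically and the messages are private.

Two consequences follow. First, apart from the verified detective, the expected fraction of detectives lost in these stages is $O(\varepsilon)$. With probability $1-O(\varepsilon)$, fewer than half are lost. Then Stage 2 succeeds, and more than $d/2-1$ detectives reach Stage 3.

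Second, Stage 3 starts with $k\ge(1-7\varepsilon)R$ citizens, whose modified scores are independent and uniform, and who are exchangeable from the mafia's point of view. As in Lemma 1(b), every mafia strategy in Stage 3 is equivalent to uniform killing.

Take $h=d/(4R)$ if $d>\sqrt R$, and $h=0$ otherwise. On the event just described, $H$ exceeds the number of trusted citizens with probability $o(1)$. We may therefore use the virtual order.

A mafioso with original score $U_i$ has $V_i\ge\varepsilon U_i$. In both cases its virtual score $\tilde V_i$ satisfies

$$\tilde V_i+R^{-1/2}\ge\tfrac\varepsilon2\,(U_i+\delta).$$

Apply (6) and (7), and enlarge the sum to include the mafiosi who have already died. This gives

$$W\le O(\varepsilon)+o(1)+\frac{64\,m}{\varepsilon^2M^*}.$$

Letting $R\to\infty$ and then $\varepsilon\to0$ completes (a).

In case (b) we have $h=0$, and Stage 3 starts with a population of parity $p$. The modified scores of the $m$ original mafiosi are independent, with distribution function $\varepsilon\beta(u/\varepsilon)\sim cu$ near zero. In Theorem 1, including the costs of the dead mafiosi only increases $T$ stochastically. The proof of Theorem 3(b) uses only the behavior of the distribution function near zero, so it gives

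$$\limsup W\le O(\varepsilon)+\Pr(S_{cx}>1-7\varepsilon),$$

where $S_{cx}$ is defined with $\gamma=1$. As $\varepsilon\to0$, the right side tends to $w_p(cx)$. □

**Example 3.** Let each dossier state the player's side, wrongly with a fixed probability $q\in(0,1/2)$. Then $\beta(u)=qu/(1-q)$ for $u\le1-q$. By (8) and Theorem 6, the balanced size with $d$ detectives is

$$\sqrt R+d .$$

For $1\le d=o(\sqrt R)$, even $R$ and $m\sim x\sqrt R$,

$$W\to2\Phi\Big(\frac{qx}{1-q}\Big)-1 .$$

In this limit, one detective is as useful as confidential access to all dossiers. At $q=0$, by contrast, $U=1$ and $M^*(R,1)$ is of order $R$, in agreement with [1].

## 7. Further Discussions and Open Problems

The prediction in [1] about the speed of acquiring information was stated informally. Example 3 shows that it fails if information includes a fallible test of one new player each night. For a fixed number of detectives and fixed evidence, Theorem 6 gives the correct criterion, $EU^{-2}<\infty$. The criterion depends only on how often a mafioso appears among the most innocent-looking players. This does not contradict the theorem of [1], whose detectives never err.

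Several questions remain open here.

- Our errors belong to the players, so a second reading of a dossier gives the same answer. Independent retesting would let a detective build stronger evidence, and our lower bounds on $W$ do not cover it.
- We have not analyzed fallible detectives who lack a coordinator and can speak only in public.
- When $\beta(1/2)=0$, Theorem 5 shows that a mafia of order $\sqrt R$ loses the public game, but does not identify the balanced size.
- With dependent dossiers the posterior need not have the form (3), and the proof that a fixed ranking is optimal no longer applies.

## 8. Conclusion

With independent, confidential evidence and a trusted coordinator, the mafia game is exactly solvable. A mafioso who looks more innocent than all but a fraction $u$ of the citizens costs them $u^{-2}$ lives on average, and these costs add. The $\sqrt R$ law and the linear law are the two ends of this rule.

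The same rule gives the balanced size for fallible detectives who report to the coordinator. Fixed public evidence changes only the constant in the $\sqrt R$ law, unless it clears half of the citizens with certainty.
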